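# Serial Dependence and Model Selection without Sparsity in Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a partially linear regression with $T$ observations and $q$ exogenous regressors, where $\log q=o(T)$ and the nonparametric component may involve every regressor. The regressors come from a geometrically mixing Markov process whose law is known or can be estimated. Under moment conditions, products of nearby responses estimate the autocovariances of all partial derivatives of the regression function, at rate $(\log q/T)^{1/2}$ when the law is known. Sharp results follow when there are at least polynomially many independent Gaussian series. For AR(1) series with a positive coefficient, thresholding these estimates attains the minimax selection boundary over analytic and Sobolev classes, and this boundary tends to zero. For serially independent regressors it does not tend to zero. For AR($r$) series with almost any common coefficients, it tends to zero if and only if at most $r$ consecutive lags of each series are candidates.

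Outline:

1. Motivation
2. Model Estimation and Selection
3. Examples of Implementation
4. Discussion

## 1. Motivation

**Example 1.0 (A panel of indicators).** Suppose that a series $Y_t$, such as a monthly catch of fish, is to be explained by its own past and by a vector $X_t$ of $q$ exogenous indicators. A natural model is

$$Y_t=\sum_{i=1}^p\alpha_iY_{t-i}+m(X_t)+e_t,\qquad m(X_t)=U_t^\top\beta+\phi(V_t),\tag{1.1}$$

where $U_t$ and $V_t$ are disjoint subvectors of $X_t$. Each indicator has to be assigned to $U_t$, to $V_t$ or to neither.

**Example 1.1 (Few candidates).** Gao and Tong (2004), and the talk of Gao from which this paper starts, select the two subvectors together. They use a semiparametric form of the leave-many-out cross-validation of Shao (1993).

- The numbers $q_1$ and $q_2$ of linear and nonparametric candidates are fixed.
- The talk counts $(2^{q_1}-1)(2^{q_2}-1)$ models to be fitted, or $2^{q_1}+2^{q_2}-2$ when the two groups are independent.
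- Every fit estimates $\phi$. Serial dependence is a nuisance, controlled by a mixing condition.

**Example 1.2 (Many candidates).** For independent observations, existing theory needs strong structure.

- Fan, Feng and Song (2011) screen regressors in additive models, provided that each has a marginal effect. Zhang, Cheng and Liu (2011) separate linear from nonlinear terms, also in additive models.
- Without additivity, Comminges and Dalalyan (2012) give tight conditions for a Sobolev class. When $q$ is polynomial in $T$, consistent selection becomes impossible once the number of significant regressors exceeds a multiple of $\log T$.

**Question:**

- Can regressors be selected one at a time, without additivity, sparsity or marginal effects, even when $\phi$ cannot be estimated?
- Does it matter that they form a time series?

We show that the answer to the first question depends on the serial dependence of the regressors.

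- For Markov regressors with a known or estimable law, Theorem 2.1 estimates the autocovariances of each series $\partial_jm(X_t)$ without estimating $m$. These vanish if regressor $j$ is linear or absent. If the regressors are sampled from a reversible continuous-time process, they vanish in no other case.
- For at least polynomially many independent Gaussian AR(1) regressors, Theorem 2.2 shows that the resulting selector is minimax. Any fixed positive autocorrelation gives a selection boundary tending to zero. With zero autocorrelation no procedure achieves this, whatever its computing cost.
- For as many independent Gaussian AR($r$) series with almost any common coefficients, Theorem 2.3 shows that the gain holds for $r$ consecutive lags of each series and is lost at $r+1$.

Several ingredients come from earlier work.

- The closest idea is due to Bshouty, Mossel, O'Donnell and Servedio (2005). For uniform Boolean inputs, they estimate damped sums of Fourier weights from products of labels at correlated points. For independent AR(1) regressors, our criterion is a Gaussian counterpart of theirs.
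- Kanade and Mossel (2015) and Cornacchia, Mikulincer and Mossel (2026) learn functions of a few variables from chains that change one coordinate per step. The gain in all three papers is computational. Here it is statistical, and it comes with matching lower bounds.
- Score weights are used for average derivatives by Härdle and Stoker (1989). The Gaussian case of our second-order identity is a form of the theorem of Price (1958). Modelling the regressors in place of the response follows Candès, Fan, Janson and Lv (2018).

## 2. Model Estimation and Selection

We use the following notation.

- $\{Z_t\}$ is a vector series, and $X_t=(Z_t^\top,\ldots,Z_{t-\ell+1}^\top)^\top\in\mathbb R^q$ contains $\ell$ consecutive lags of it.
- For $m\in C^1(\mathbb R^q)$, let $D_*=\{j:\partial_jm\text{ is not constant}\}$ and $A_*=\{j:\partial_jm\text{ is a nonzero constant}\}$. Then (1.1) holds with $U_t=X_{tA_*}$ and $V_t=X_{tD_*}$. Let $I_*=\{i:\alpha_i\ne0\}$.
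- The mean, variance and autocovariances of the $j$th derivative are
$$\beta_j=E\,\partial_jm(X_0),\qquad \nu_j=\operatorname{Var}\partial_jm(X_0),\qquad \gamma_j(k)=\operatorname{Cov}\{\partial_jm(X_0),\partial_jm(X_k)\}.$$
- The criterion uses the lags $\ell\le k\le k_1$. We put $L=k_1+\ell+r+p$, with $r$ as in (A1) below.
- $\|\cdot\|_a$ is the $L^a$ norm, and $\delta=(\log q/T)^{1/2}$.

The integers $p,r,\ell,k_1$ and the constants $M\ge1$ and $0<\lambda<1$ are fixed. Everything else may change with $T$, subject to $q\ge2$ and $\delta\to0$. Our limits are therefore uniform over the models allowed by the following assumptions.

- **(A1)** $\{Z_t\}$ is a stationary Markov process of order $r$, with state $\xi_t=(Z_t,\ldots,Z_{t-r+1})$ and a positive $C^2$ transition density $f(z\mid\xi)$. The transition operator $P$ of $\xi_t$ satisfies $\|P^kg\|_2\le M\lambda^k\|g\|_2$ for all $k\ge1$ and all centred $g$.

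Under (A1), $X_t$ has a positive density, so $j\in D_*$ exactly when $\nu_j>0$. Each $X_{tj}$ is one coordinate of the path of $Z$, and $\partial_{tj}$ denotes differentiation in that coordinate. Define

$$S_{tj}=-\sum_u\partial_{tj}\log f(Z_u\mid\xi_{u-1}),\qquad W_{tj}(k)=S_{t-k,j}S_{tj}-\partial_{tj}S_{t-k,j}.\tag{2.1}$$

The sum has at most $r+1$ nonzero terms, and both weights are functions of $Z_{t-L},\ldots,Z_{t+L}$.

- **(A2)** $\|S_{tj}\|_6\le M$ and $\|W_{tj}(k)\|_6\le M$.
- **(A3)** $e_t=\sigma(X_t)\varepsilon_t+\zeta_t$, where the processes $Z$, $\varepsilon$ and $\zeta$ are independent. The $\varepsilon_t$ are i.i.d. with mean zero, while $\zeta$ may have any serial dependence. The $L^6$ norms of $m(X_t)$, $\sigma(X_t)\varepsilon_t$ and $\zeta_t$ are at most $M$, and $\partial_jm(X_t)\in L^2$ for each $j$.
- **(A4)** $Y_t=\sum_{u\ge0}\psi_u\{m(X_{t-u})+e_{t-u}\}$, where $\sum_u\psi_uz^u=(1-\sum_i\alpha_iz^i)^{-1}$ and $|\psi_u|\le M\lambda^u$. If $\ell>1$, then $p=0$.
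- **(A5)** We have weights $\widehat S_{tj}$ and $\widehat W_{tj}(k)$, given by time-invariant functions of $Z_{t-L},\ldots,Z_{t+L}$. If $f$ is known, they equal (2.1) and $\eta=0$. Otherwise the functions are random and satisfy three conditions:
  - together with $Z$, they are independent of $(\varepsilon,\zeta)$;
  - their joint law with $(Z_1,\ldots,Z_T)$ is within $o(1)$ of the product law in total variation;
  - with probability tending to one, all of them, regarded as fixed functions, have $L^6$ norm at most $M$ and lie within $\eta=\eta_T\to0$ of (2.1) in $L^2$.

No independence between the regressors is assumed, and $|D_*|$ is unrestricted. The method rests on two identities, which follow from Lemma A.1:

$$E[Y_tS_{tj}]=\beta_j,\qquad E[Y_{t-k}Y_tW_{tj}(k)]=\gamma_j(k)+\beta_j^2.\tag{2.2}$$

Neither the coefficients $\alpha_i$ nor the autocorrelation of the errors enters the right-hand sides.

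We estimate (2.2) by medians of means (Nemirovsky and Yudin 1983). Let $K=\lceil\log q\rceil$ and $n=\lfloor T/(3K)\rfloor$, and form the blocks $\mathcal T_b=\{(3b-2)n+1,\ldots,(3b-1)n\}$ for $1\le b\le K$. Write $\operatorname{med}(F_t)$ for the median of the $K$ block averages of a sequence $F_t$. Put

$$\widehat\beta_j=\operatorname{med}(Y_t\widehat S_{tj}),\qquad \widehat\Gamma_j(k)=\operatorname{med}\{Y_{t-k}Y_t\widehat W_{tj}(k)\},\qquad \widehat\gamma_j(k)=\widehat\Gamma_j(k)-\widehat\beta_j^2.$$

For a threshold $\tau$, select

$$\widehat D=\Big\{j:\max_{\ell\le k\le k_1}|\widehat\gamma_j(k)|>\tau\Big\},\qquad \widehat A=\{j\notin\widehat D:|\widehat\beta_j|>\tau\}.\tag{2.3}$$

To select lags of $Y$, let $\widehat\mu_0$ be the statistic of largest absolute value among the $\widehat\beta_j$ and $\widehat\Gamma_j(k)$. Let $\widehat\mu_l$ be the same statistic with the factor $Y_t$ replaced by $Y_{t+l}$. For $1\le l\le p$, set

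$$\widehat\psi_l=\widehat\mu_l/\widehat\mu_0,\qquad \widehat\alpha_l=\widehat\psi_l-\sum_{i<l}\widehat\alpha_i\widehat\psi_{l-i},\qquad \widehat I=\{i:|\widehat\mu_0\widehat\alpha_i|>\tau\}.$$

Given the weights, the whole procedure takes $O(qT)$ operations.

**THEOREM 2.1.** *Assume (A1)–(A5), and let $\tau/(\delta+\eta)\to\infty$.*

(i) $\max_j|\widehat\beta_j-\beta_j|+\max_{j,k}|\widehat\gamma_j(k)-\gamma_j(k)|=O_p(\delta+\eta)$.

(ii) *With probability tending to one,*
$$\{j:\max_k|\gamma_j(k)|\ge2\tau\}\subset\widehat D\subset D_*.$$
*If the set on the left equals $D_*$, and $|\beta_j|\ge2\tau$ for all $j\in A_*$, then $\Pr(\widehat A=A_*,\widehat D=D_*)\to1$.*

(iii) *Let $\mu_*$ be the largest of the numbers $|\beta_j|$ and $|\gamma_j(k)+\beta_j^2|$, and suppose that $\mu_*\ge\tau$. Then $\widehat\alpha_i-\alpha_i=O_p\{(\delta+\eta)/\mu_*\}$. If also $\mu_*|\alpha_i|\ge2\tau$ for all $i\in I_*$, then $\Pr(\widehat I=I_*)\to1$.*

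(iv) *Let $r=\ell=1$, and let $Z$ be a reversible continuous-time Markov process with Dirichlet form $\mathcal E$, observed at integer times. Then every $j\in D_*$ has $\gamma_j(1)>0$ and*
$$\gamma_j(1)\ge\nu_j\exp\{-\mathcal E(\partial_jm)/\nu_j\}.\tag{2.4}$$

For the diffusion $dZ=-\nabla\Psi(Z)\,dt+\sqrt2\,dB$, the Dirichlet form is $\mathcal E(g)=E|\nabla g|^2$. The bound (2.4) involves only the strength and roughness of $\partial_jm$. It does not involve $q$ or $|D_*|$.

We turn to the limits of all possible procedures. The next two theorems share the following setting.

- $Z$ is a centred Gaussian process with known law and unit variances. We take $p=0$, and the $e_t$ are i.i.d. $N(0,1)$ and independent of $Z$.
- $q\ge T^{c_0}$ for some fixed $c_0>0$, however small, and $\log q=o(T)$.
- $\Pi_d$ is the projection on the $d$th Wiener chaos of $X_0$, that is, on the polynomials of degree at most $d$ that are orthogonal to all those of lower degree.
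- For a fixed $s>0$, either $a_d=e^{sd}$ (the analytic class) or $a_d=d^s$ (the Sobolev class), and
$$\mathcal M=\Big\{m\in C^1:\ \|m\|_6\le1,\ \ \partial_jm\in L^2\text{ and }\sum_{d\ge1}a_d\|\Pi_d\partial_jm\|_2^2\le1\text{ for all }j\Big\}.$$

For independent coordinates and $a_d=d$, the last constraint is $E|\nabla\partial_jm|^2\le1$.

A selector should retain every nonparametric regressor of strength at least $\kappa$, and nothing outside $D_*$. Its minimax error probability is

$$R_T(\kappa)=\inf_{\widetilde D}\sup_{m\in\mathcal M}\Big[1-\Pr\big(\{j:\nu_j\ge\kappa\}\subset\widetilde D\subset D_*\big)\Big].\tag{2.5}$$

Define $R_T^*(\kappa)$ in the same way, with the supremum restricted to functions for which $\nu_j\ge\kappa$ throughout $D_*$. This is the minimax probability of $\widetilde D\ne D_*$, and $R_T^*\le R_T$.

**THEOREM 2.2.** *In this setting let $\ell=1$, and let the regressors be independent AR(1) series with a fixed common coefficient $\rho\in[0,1)$. For $\rho>0$, put $\theta=\log(1/\rho)$.*

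(i) *For $\rho>0$ and the analytic class, let*
$$\kappa_*=\Big(\frac{\log q}{T}\Big)^{s/\{2(s+\theta)\}}.$$
*Then $R_T(\kappa)\to0$ if $\kappa/\kappa_*\to\infty$, and $R_T(\kappa)\to1$ if $\kappa/\kappa_*\to0$.*

(ii) *For $\rho>0$ and the Sobolev class, let*
$$\kappa_*=\Big\{\frac{2\theta}{\log(T/\log q)}\Big\}^s.$$
*Then $R_T(c\kappa_*)\to0$ for $c>1$, and $R_T(c\kappa_*)\to1$ for $0<c<1$.*

(iii) *For $\rho=0$ and either class, $R_T(\kappa)\to1$ whenever $\kappa\to0$.*

(iv) *For every $\rho$ and either class, there is a $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\widetilde m}\sup_{m\in\mathcal M}\Pr(\|\widetilde m-m\|_2^2\ge c)\ge1/2.$$

*The upper bounds are attained by (2.3) with $k_1=1$. The lower bounds in (i) and (iii) also hold for $R_T^*(\kappa)$ when $\kappa\le T^{-c_0}$.*

**Remark 2.1.** Take the analytic class, $q$ polynomial in $T$, and $\kappa=T^{-c_0}$ with $c_0<s/\{2(s+\theta)\}$.

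- For the given $\rho>0$, the set $D_*$ is recovered exactly, although its size may be a power of $T$.
- For $\rho=0$, the worst-case error probability of every selector tends to one.
- The function class, the errors and the marginal law of $X_t$ are identical in the two problems.

For lag selection, let $Z$ consist of independent copies of a fixed scalar or vector Gaussian autoregression

$$z_t=\Phi_1z_{t-1}+\cdots+\Phi_rz_{t-r}+v_t,\tag{2.6}$$

whose innovations have a nonsingular covariance matrix. Its *roots* are the eigenvalues of its companion matrix, and they are assumed to lie inside the unit circle.

Call the roots *nonresonant* if no product of $d$ roots equals a product of $d'\ne d$ roots, repetitions being allowed. This holds when all roots have the same nonzero modulus. It also holds for almost all coefficients. Indeed, replacing each $\Phi_i$ by $c^i\Phi_i$ multiplies the roots by $c$, and if $\det\Phi_r\neq0$, only countably many $c>0$ give a resonance.

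**THEOREM 2.3.** *In the setting of (2.5), let $Z$ consist of independent copies of (2.6), and take either class $\mathcal M$.*

(i) *Suppose that $\ell\le r$, $\det\Phi_r\ne0$ and the roots are nonresonant. For every fixed $\kappa>0$, the selector (2.3), with suitable fixed $k_1$ and $\tau$, has worst-case error probability tending to zero. Consequently $R_T(\kappa_T)\to0$ for some $\kappa_T\to0$.*

(ii) *Suppose that $\ell>r$, or that $\ell=r$ and $\det\Phi_r=0$. Then $R_T(\kappa_T)\to1$ for every $\kappa_T\to0$.*

*In particular, for almost every stationary scalar AR($r$) law, selection at a vanishing signal strength is possible if and only if $\ell\le r$.*

## 3. Examples of Implementation

**EXAMPLE 3.1.** For the regressors of Theorem 2.2, the weights are

$$S_{tj}=\frac{(1+\rho^2)X_{tj}-\rho(X_{t-1,j}+X_{t+1,j})}{1-\rho^2},\qquad W_{tj}(1)=S_{t-1,j}S_{tj}+\frac{\rho}{1-\rho^2}.$$

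Thus $S_{tj}$ is a multiple of the error made in interpolating $X_{tj}$ from its two neighbours.

Take $m(x)=x_1x_2\cdots x_d$ with $d\ge2$ fixed. The conditional mean of $m(X_t)$ is zero given any set of its arguments that omits one of the first $d$. Adding one regressor at a time therefore gives no population gain in prediction until the last step. However, $\gamma_j(1)=\rho^{d-1}$ for $j\le d$, and $\gamma_j(1)=0$ otherwise. For $\rho>0$, the rule (2.3) recovers all $d$ regressors whenever $\log q=o(T)$.

**EXAMPLE 3.2.** The simulation in Gao's talk uses the recursion $z_t=0.55z_{t-1}-0.12z_{t-2}+v_t$. Take at least polynomially many independent copies, with Gaussian innovations. The two roots are complex conjugates, so they are nonresonant. By Theorem 2.3, the selection boundary tends to zero when two consecutive lags of each series are candidates, but not when three are.

**EXAMPLE 3.3 (Unknown law).** Let $Z$ be a centred Gaussian vector autoregression with unit variances and unknown coefficients. Let $\Sigma$ be the covariance matrix of $\mathbf Z_t=(Z_{t-\ell-r},\ldots,Z_{t+r})$. Then $S_{tj}=\omega_j^\top\mathbf Z_t$ with $\Sigma\omega_j=\mathbf e_j$, where the unit vector $\mathbf e_j$ marks the position of $X_{tj}$.

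On the first third of the sample, estimate the entries of $\Sigma$ by medians of means. Following Cai, Liu and Luo (2011), put

$$\widehat\omega_j\in\arg\min\{|\omega|_1:|\widehat\Sigma\omega-\mathbf e_j|_\infty\le\eta\}.$$

Set $\widehat S_{tj}=\widehat\omega_j^\top\mathbf Z_t$, form $\widehat W_{tj}(k)$ as in (2.1), and run the selector on the last third.

**PROPOSITION 3.1.** *Suppose that (A1) holds, the smallest eigenvalue of $\Sigma$ is at least $1/M$, and each $\omega_j$ has at most $M$ nonzero entries. If $\eta\to0$ and $\eta/\delta\to\infty$, then (A2) and (A5) hold on the last third, with a larger constant $M$ and weight error $O(\eta)$.*

**Remark 3.1.** The ratio $\eta/\delta$ may diverge arbitrarily slowly. Hence the selection guarantees of Theorem 2.1 hold for these unknown laws whenever $\tau/\delta\to\infty$. The sparsity in Proposition 3.1 concerns links between the regressor series and places no restriction on $m$.

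## 4. Discussion

- With many regressors, a polynomial of high degree can behave like noise. Its serial correlation still shows which regressors it involves. The lower bounds are built from functions whose serial correlation is weak or absent.
- Theorem 2.2 separates selection from estimation. Selection succeeds uniformly over classes in which $m$ has no uniformly consistent estimator.
- Our assumptions do not contain those of Gao and Tong. We need strictly exogenous regressors with a known or estimable law. Lags of $Y$ enter only linearly, and only when $\ell=1$.
- Theorem 2.3(i) gives no rate and leaves resonant roots open. The lower bounds concern Gaussian regressors, and finite-sample performance has not been studied.

## Appendix

Throughout, $C$ denotes a constant that does not depend on $T$, $q$ or $j$. Put

$$y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad \bar\zeta_t=\sum_{u\ge0}\psi_u\zeta_{t-u},\qquad Y_t^h=\sum_{u=0}^h\psi_uy_{t-u}+\bar\zeta_t.$$

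The variables $Y_t$, $Y_t^h$ and $\bar\zeta_t$ have $L^6$ norms at most $C$, and $\|Y_t-Y_t^h\|_6\le C\lambda^h$.

**LEMMA A.1.** *Under (A1)–(A4), for $0\le l\le p\le h$ and $\ell\le k\le k_1$,*

$$E[Y^h_{t+l}S_{tj}\mid\zeta]=\psi_l\beta_j,\qquad E[Y^h_{t-k}Y^h_{t+l}W_{tj}(k)\mid\zeta]=\psi_l\{\gamma_j(k)+\beta_j^2\}.$$

PROOF. Hold $\zeta$ fixed. Given all other coordinates of the path of $Z$, the variable $X_{tj}$ has a positive density with logarithmic derivative $-S_{tj}$. Let $F$ be $C^1$ in this coordinate, with $F$ and $\partial_{tj}F-FS_{tj}$ integrable. Almost surely, the product of $F$ and the conditional density is integrable and has an integrable derivative. That derivative integrates to zero, so

$$E[\partial_{tj}F-FS_{tj}]=0.\tag{A.1}$$

Let $\bar Y_t=\sum_{u\le h}\psi_um(X_{t-u})+\bar\zeta_t$. Since $\ell=1$ or $p=0$, we have $\partial_{tj}\bar Y_{t+l}=\psi_l\partial_jm(X_t)$. Taking $F=\bar Y_{t+l}$ proves the first identity.

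Averaging $Y^h_{t-k}Y^h_{t+l}$ over $\varepsilon$ gives $Q=\bar Y_{t-k}\bar Y_{t+l}+R$, where $R$ is a linear combination of the $\sigma^2(X_u)$ with $u\le t-k$. As $k\ge\ell$, neither $R$ nor $\bar Y_{t-k}$ involves $X_{tj}$. Taking $F=QS_{t-k,j}$ in (A.1) gives

$$E[QW_{tj}(k)]=\psi_lE[\bar Y_{t-k}\,\partial_jm(X_t)\,S_{t-k,j}].$$

The coordinate $X_{t-k,j}$ does not occur in $X_t$. Apply (A.1) in this coordinate with $F=\bar Y_{t-k}\partial_jm(X_t)$. The last expectation becomes $E[\partial_jm(X_{t-k})\partial_jm(X_t)]$. Each integrability requirement follows from (A2), (A3) and Hölder's inequality. ∎

The process $\Xi_t=(\xi_t,\varepsilon_t)$ is a stationary Markov chain. Its transition operator, also written $P$, satisfies the bound in (A1). Part (ii) of the next lemma is the expander walk argument of Ajtai, Komlós and Szemerédi (1987).

**LEMMA A.2.** (i) *If each $F_t$ is a function of $\Xi_{t-u},\ldots,\Xi_{t+u'}$, with $u,u'\ge0$, then*
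$$\operatorname{Var}\sum_tF_t\le C(1+u+u')\sum_t\|F_t\|_2^2.$$

(ii) *Let $E_1,\ldots,E_i$ be events of probability at most $\pi$, determined by $\Xi$ on time intervals that are at least $n$ apart. Then $\Pr(E_1\cap\cdots\cap E_i)\le(\sqrt\pi+M\lambda^n)^i$.*

PROOF. Condition on the facing endpoints of two intervals at distance $k$. The Markov property shows that functions of the two intervals have absolute correlation at most $M\lambda^k$. Summing the covariances proves (i).

For (ii), let $[t_b,t_b']$ be the interval of $E_b$, and define $\mathcal Q_bg(x)=E[1_{E_b}g(\Xi_{t'_b})\mid\Xi_{t_b}=x]$. This is a contraction on $L^2$, and $\|\mathcal Q_b1\|_2\le\sqrt\pi$. Splitting a function into its mean and its centred part gives $\|\mathcal Q_bP^k\|\le\sqrt\pi+M\lambda^n$ for $k\ge n$. With the intervals in time order, the required probability equals $\langle1,\mathcal Q_1P^{n_1}\cdots\mathcal Q_iP^{n_i}1\rangle$, where $n_1,\ldots,n_{i-1}$ are the gaps and $n_i=n$. ∎

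**PROOF OF THEOREM 2.1.** (i) We treat together all the statistics, including those with $Y_{t+l}$ in place of $Y_t$. There are at most $Cq\le Ce^K$ of them. Each has the form $\operatorname{med}(Q_tw_t)$, where $Q_t$ is $Y_{t+l}$ or $Y_{t-k}Y_{t+l}$ and $w_t$ is the corresponding estimated weight. Its target $\mu$ is given by Lemma A.1.

Take $h=\lfloor n/2\rfloor$, and let $Q^h_t$ be $Q_t$ with $Y$ replaced by $Y^h$. Since $n\to\infty$, we may assume that $n\ge4L$. Note that $\|Q_t-Q_t^h\|_2\le C\lambda^h\le Cn^{-1/2}$ and $n^{-1/2}\le C\delta$. Fix $\epsilon_0>0$.

*Step 1: an event common to all regressors.* Define

$$\Theta_b=\frac1n\sum_{t\in\mathcal T_b}\sum_{|u|\le L}\bar\zeta_{t+u}^4,\qquad \Theta_b'=\sum_{t\in\mathcal T_b}\sum_Q(Q_t-Q_t^h)^2,$$

where the last sum runs over the boundedly many forms of $Q_t$. Neither quantity involves $j$ or the weights, and both have mean at most $C$. Call block $b$ *regular* if both are at most $c_1$. By Markov's inequality, $c_1$ can be chosen so that, with probability at least $1-\epsilon_0$, at most $K/4$ blocks are irregular. From now on, constants may depend on $c_1$.

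*Step 2: one block.* Fix $\zeta$, and fix weight functions obeying the bounds in (A5). For a block with $\Theta_b\le c_1$, let $\bar F_b=n^{-1}\sum_{t\in\mathcal T_b}Q^h_tw_t$. Lemma A.1 and the Cauchy–Schwarz inequality give $|E[\bar F_b\mid\zeta]-\mu|\le C\eta$.

Expand $Q_t^hw_t$ using the definition of $Y^h$. A term $y_{t-k-u}y_{t+l-u'}w_t$ has coefficient $\psi_u\psi_{u'}$, has $L^2$ norm at most $M^3$, and depends only on times in $[t-L-u-u',t+L]$. The remaining terms have fewer factors $y$, and may carry the fixed multipliers $\bar\zeta_{t-k}$ and $\bar\zeta_{t+l}$. Lemma A.2(i) and Minkowski's inequality yield

$$\{\operatorname{Var}(\bar F_b\mid\zeta)\}^{1/2}\le Cn^{-1/2}(1+\Theta_b)^{1/2}\sum_{u,u'\ge0}\lambda^{u+u'}(1+u+u')^{1/2}\le Cn^{-1/2}.$$

Call such a block *bad* if

$$|\bar F_b-E[\bar F_b\mid\zeta]|>c_2n^{-1/2}\qquad\text{or}\qquad n^{-1}\sum_{t\in\mathcal T_b}w_t^2>c_2^2.$$

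This event has conditional probability at most $C/c_2^2$.

*Step 3: all statistics.* Given $\zeta$, these events depend on $(Z,\varepsilon)$ over subintervals of $[1,T]$ that are at least $n$ apart. By Lemma A.2(ii), the probability that some statistic has $K/4$ or more bad blocks is at most

$$Ce^K2^K(C/c_2+M\lambda^n)^{K/4}.$$

This is below $\epsilon_0$ when $c_2$ and $T$ are large. The event just bounded is determined by the weight functions, $Z_1,\ldots,Z_T$, $\varepsilon$ and $\zeta$. By (A5), allowing random weights adds only $o(1)$ to the bound.

Thus, with probability at least $1-2\epsilon_0-o(1)$, every statistic has more than $K/2$ blocks that are regular and not bad. On each of them,

$$\Big|\frac1n\sum_{t\in\mathcal T_b}Q_tw_t-\mu\Big|\le c_2(c_1/n)^{1/2}+c_2n^{-1/2}+C\eta.$$

The median obeys the same bound. Finally, (A.1) gives $|\beta_j|=|E[m(X_t)S_{tj}]|\le M^2$, so the rate carries over to $\widehat\beta_j^2$.

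(ii) If $j\notin D_*$, all the $\gamma_j(k)$ vanish. If $j\notin A_*\cup D_*$, then $\beta_j$ vanishes too. Both claims follow from (i), since the estimation errors are uniformly $o_p(\tau)$.

(iii) The uniform bound proved in (i) gives $|\widehat\mu_0|/\mu_*\to_p1$ and $\widehat\mu_l-\psi_l\widehat\mu_0=O_p(\delta+\eta)$. Hence $\widehat\psi_l-\psi_l=O_p\{(\delta+\eta)/\mu_*\}=o_p(1)$. The vector $\alpha$ is a fixed polynomial function of the bounded vector $(\psi_1,\ldots,\psi_p)$, and $\widehat\alpha$ is the same function of $\widehat\psi$. Both claims follow.

(iv) Here $P=e^{-\mathcal L}$, with $\mathcal L$ self-adjoint and nonnegative. Let $\varpi$ be the spectral probability measure of $\mathcal L$ at the unit vector $(\partial_jm-\beta_j)/\sqrt{\nu_j}$. Then $\gamma_j(1)=\nu_j\int e^{-x}\,d\varpi>0$ and $\mathcal E(\partial_jm)=\nu_j\int x\,d\varpi$. Jensen's inequality gives (2.4). ∎

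For Gaussian regressors we use a standard fact (Janson 1997, Chapter 4). The operator $P$ preserves each Wiener chaos of the state. On the $d$th chaos it acts as the $d$th symmetric tensor power of its restriction $P_1$ to linear forms.

For independent copies of (2.6), $P_1$ is an orthogonal direct sum of copies of one fixed operator, whose eigenvalues are the roots. Hence there are constants $M$ and $\lambda<1$, not depending on the number of copies, such that

$$\|P^k\Pi_d\|\le\min(1,M\lambda^k)^d.\tag{A.2}$$

This gives (A1). Each weight is a fixed polynomial in a single copy, which gives (A2).

The lower bounds use random polynomials of high degree. That such polynomials act like noise under independent sampling is familiar from kernel regression (Ghorbani, Mei, Misiakiewicz and Montanari 2021). Put

$$N_0=\lceil10/c_0\rceil+3,\qquad \bar a_N=\sum_{i\ge0}a_{N+i}\,e^{-1}/i!.$$

**LEMMA A.3.** *In the setting of (2.5), let $Z$ consist of independent copies of (2.6). Suppose that a fixed linear form $w_t$ in the coordinates of $X_t$ belonging to one copy is an AR(1) series with variance one and coefficient $\rho\in[0,1)$. Let $C_w$ be the maximum of $1$ and the squared coefficients of this form. Suppose that integers $N$ satisfy $N_0\le N=O(\log T)$, and that*

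$$\kappa\to0,\qquad \kappa\rho^N=o(\delta),\qquad \limsup_{T\to\infty} C_w\kappa\bar a_N<1.$$

*Then $R_T(\kappa)\to1$. If also $\kappa\le T^{-c_0}$, then $R_T^*(\kappa)\to1$.*

PROOF. *Step 1: the priors.* Set aside $B=\lfloor T^{c_0/2}\rfloor$ copies, and let $w=(w_1,\ldots,w_B)$ be their linear forms. Take one coordinate from each of the other $J$ copies, and label these coordinates $x_1,\ldots,x_J$. Then $\log J\sim\log q$. Define

$$G(w)=\binom BN^{-1/2}\sum_{|\mathcal S|=N}g_{\mathcal S}\prod_{i\in\mathcal S}w_i,$$

where $\mathcal S$ runs over subsets of $\{1,\ldots,B\}$ and the $g_{\mathcal S}$ are i.i.d. $N(0,1)$. Let $G'$ be an independent copy of $G$. Let $\kappa'=c\kappa$, where $c>1$ is fixed and $\limsup C_w\kappa'\bar a_N<1$. Put

$$m_0=\sqrt{\kappa'}\,G(w),\qquad m_j=\sqrt{\kappa'}\,\{G(w)\cos x_j+G'(w)\sin x_j\},\quad1\le j\le J.$$

The covariance kernel of $G$ is $H(w,w')=\binom BN^{-1}\sum_{\mathcal S}\prod_{i\in\mathcal S}w_iw_i'$.

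*Step 2: membership of $\mathcal M$.* In prior probability, $\|G\|_2$ and $\|G'\|_2$ tend to one. The normalized Hermite coefficient of degree $i$ has square $e^{-1}/i!$ for $\cos x$ when $i$ is even, and for $\sin x$ when $i$ is odd. The other coefficients of these two functions vanish. Therefore, for $m=m_j$,

$$\nu_j=\kappa'\{1+o_p(1)\},\qquad \sum_da_d\|\Pi_d\partial_jm_j\|_2^2=\kappa'\bar a_N\{1+o_p(1)\}.$$

Each $\partial G/\partial w_i$ lies in chaos $N-1$ and has norm at most $\|G\|_2$, and likewise for $G'$. So the smoothness sums of all other coordinates are simultaneously at most $C_w\kappa'\bar a_N\{1+o_p(1)\}$.

At a fixed argument, $m_j$ has prior law $N(0,\kappa'H(w,w))$. Maclaurin's inequality gives $H(w,w)\le(|w|^2/B)^N$. The prior mean of $\|m_j\|_6^6$ is thus at most

$$15\kappa'^3\prod_{i=0}^{3N-1}(1+2i/B)\le15\kappa'^3e^{9N^2/B}.\tag{A.3}$$

This tends to zero. Hence, with prior probability tending to one, $m_j\in\mathcal M$ and $\nu_j\ge\kappa$.

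*Step 3: the divergence.* Let $\mathbb P_j$ be the law of the data under the prior on $m_j$. Given $Z$, the response vector is centred Gaussian with covariance matrix $\Omega_j\succeq I$. The entries of $\Delta=\Omega_j-\Omega_0$ are

$$\Delta_{tt'}=\kappa'H(w_t,w_{t'})\{\cos(X_{tj}-X_{t'j})-1\},$$

where $w_t$ now denotes the vector of the $B$ forms at time $t$. In particular, the diagonal of $\Delta$ is zero. The sum of the two conditional Kullback–Leibler divergences is $\frac12\operatorname{tr}(\Omega_0^{-1}\Delta\Omega_j^{-1}\Delta)\le\frac12\operatorname{tr}\Delta^2$. Thus

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le4\kappa'^2T\sum_{k=1}^TE\,H(w_0,w_k)^2.\tag{A.4}$$

The products $w_{0i}w_{ki}$ are independent over $i$, with mean $\rho^k$ and second moment $1+2\rho^{2k}$. Let $\mathcal S$ and $\mathcal S'$ be independent uniform subsets of size $N$. A given set of $i$ indices lies in $\mathcal S'$ with probability at most $(N/B)^i$. Expanding the product below, we obtain

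$$E\,H(w_0,w_k)^2=E\prod_{i\in\mathcal S}\big\{\rho^{2k}+(1+\rho^{2k})1(i\in\mathcal S')\big\}\le(\rho^{2k}+u)^N,\qquad u=2N/B.$$

Let $T$ be large. If $\rho^{2k}\ge\sqrt u$, the bound is at most $\rho^{2kN}(1+\sqrt u)^N\le2\rho^{2kN}$. Otherwise it is at most $(2\sqrt u)^N\le T^{-c_0N/5}=o(T^{-2})$. By (A.4), uniformly in $j$,

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le C\kappa^2\rho^{2N}T+o(1)=o(\log q).$$

*Step 4: conclusion.* By Fano's inequality, every estimator $\widetilde\jmath$ satisfies

$$\frac1J\sum_{j=1}^J\mathbb P_j(\widetilde\jmath=j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log J}\to0.$$

On the event of Step 2, a selector that is correct in the sense of (2.5) contains $j$ and no other index in $\{1,\ldots,J\}$. It therefore identifies $j$. Hence $R_T(\kappa)\to1$.

For $R_T^*$, add $\frac12c'\sqrt\kappa\sum_{i\le B}(w_i^2-1)$ to each of $m_0,\ldots,m_J$. Here $1/c'$ is the smallest nonzero absolute coefficient of the linear form. This term is known, so the divergences do not change. Its $L^6$ norm is $O(\sqrt{\kappa B})=o(1)$.

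The derivatives of the added term lie in the first chaos, while those of $m_j$ lie in chaoses of degree at least $N-1\ge2$. Each smoothness sum therefore increases by $O(\kappa)$, and every coordinate that enters $w$ now has strength at least $\kappa$. The same argument gives $R_T^*(\kappa)\to1$. ∎

**PROOF OF THEOREM 2.2.** Put $u_d=\|\Pi_d\partial_jm\|_2^2$. With sums over $d\ge1$, we have $\nu_j=\sum u_d$, $\gamma_j(1)=\sum\rho^du_d$ and $\sum a_du_d\le1$. Lemma A.3 applies with $C_w=1$.

(i) Hölder's inequality gives

$$\nu_j\le\Big(\sum e^{-\theta d}u_d\Big)^{s/(s+\theta)}\Big(\sum e^{sd}u_d\Big)^{\theta/(s+\theta)}\le\gamma_j(1)^{s/(s+\theta)}.$$

If $\kappa/\kappa_*\to\infty$, then $\tau=\frac12\kappa^{(s+\theta)/s}$ satisfies $\tau/\delta\to\infty$, and Theorem 2.1(ii) gives the upper bound.

For the lower bound, take $N=\lceil\log(1/\delta)/(s+\theta)\rceil$. Then $N\to\infty$, $N=O(\log T)$, $\kappa_*\rho^N\le\delta$ and $\kappa_*\bar a_N\le C$. So Lemma A.3 applies when $\kappa/\kappa_*\to0$.

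(ii) Here $\kappa_*=\{\theta/\log(1/\delta)\}^s$. For $c>1$, choose $c'\in(1,c)$ and put $N'=(c'\kappa_*)^{-1/s}$. If $\nu_j\ge c\kappa_*$, then

$$\gamma_j(1)\ge\rho^{N'}(\nu_j-N'^{-s})\ge(c-c')\kappa_*\,\delta^{b},\qquad b=c'^{-1/s}<1.$$

For $\tau=\delta\log(1/\delta)$, this eventually exceeds $2\tau$. Theorem 2.1(ii) gives the upper bound.

For $c<1$, take $N=\lceil\log(1/\delta)/\theta\rceil$. Then $\rho^N\le\delta$ and $\kappa_*\to0$. Dominated convergence gives $\bar a_N\sim N^s$, so $c\kappa_*\bar a_N\to c<1$. Lemma A.3 applies.

(iii) Apply Lemma A.3 with $\rho=0$ and $N=N_0$.

(iv) Take $m=\sqrt\kappa\,G$ with $N=N_0$ and a small fixed $\kappa$. By the bounds in Step 2 of Lemma A.3, including (A.3), $m\in\mathcal M$ with prior probability at least $3/4$ for large $T$.

Given $Z$, the responses depend on the coefficient vector $(g_{\mathcal S})$ only through its projection on a space of dimension at most $T=o\{\binom BN\}$. The orthogonal component is standard Gaussian and independent of the responses. A standard Gaussian vector is at least as likely to lie in a centred ball as in any translate of that ball. Hence, for every estimator, $\|\widetilde m-m\|_2^2\ge\kappa/2$ with probability tending to one under the prior. This proves (iv). ∎

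The next lemma shows that a smooth nonconstant function of at most $r$ consecutive lags cannot be nearly uncorrelated over time.

**LEMMA A.4.** *Assume the conditions of Theorem 2.3(i). For each $\kappa>0$ there are $k_1\ge\ell$ and $c>0$, not depending on the number of copies, with the following property. Every centred function $g$ of $X_0$ with $\|g\|_2^2\ge\kappa$ and $\sum_da_d\|\Pi_dg\|_2^2\le1$ satisfies*

$$\max_{\ell\le k\le k_1}|\langle g,P^kg\rangle|\ge c.$$

PROOF. Since $\ell\le r$, such a $g$ is a function of the state $\xi_0$. If the claim fails, there are admissible functions $g_i$, possibly of different numbers of copies, with $\langle g_i,P^kg_i\rangle\to0$ for every $k\ge\ell$.

Along a subsequence, $\langle\Pi_dg_i,P^k\Pi_dg_i\rangle$ converges to a limit $c_d(k)$ for all $d\ge1$ and $k\ge0$. The tail bound $\sum_{d\ge N}\|\Pi_dg_i\|_2^2\le1/a_N$ is uniform in $i$. Together with (A.2), it gives

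$$\kappa\le\sum_dc_d(0)\le1,\qquad |c_d(k)|\le c_d(0)\min(1,M\lambda^k)^d,\qquad \sum_dc_d(k)=0\quad(k\ge\ell).\tag{A.5}$$

Let $\chi_d$ be the characteristic polynomial of the $d$th tensor power of the companion matrix of (2.6). Its zeros are the products of $d$ roots. None is zero, because $\det\Phi_r\ne0$.

The $d$th tensor power of $P_1$ is a direct sum of operators with characteristic polynomial $\chi_d$. So $\chi_d(P)\Pi_d=0$ for any number of copies, and $c_d(\cdot)$ obeys the corresponding linear recurrence. It follows that

$$F_d(z)=\sum_{k\ge0}c_d(k)z^k$$

is rational, with poles only at reciprocals of products of $d$ roots. It vanishes at infinity because $\chi_d(0)\ne0$.

Fix $d$, and choose $N>d$ so that $\lambda^N$ is smaller than the modulus of every product of $d$ roots. By (A.5), for large $k$,

$$\Big|\sum_{d'<N}c_{d'}(k)\Big|=\Big|\sum_{d'\ge N}c_{d'}(k)\Big|\le(M\lambda^k)^N.$$

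Thus $\sum_{d'<N}F_{d'}$ has no pole in the disc $|z|<\lambda^{-N}$. Every possible pole of $F_d$ lies in this disc, and by nonresonance none of them is a pole of another $F_{d'}$. Hence $F_d$ has no poles, and so it is identically zero.

This gives $c_d(0)=0$ for every $d$, which contradicts (A.5). ∎

**PROOF OF THEOREM 2.3.** (i) Apply Lemma A.4 to $g=\partial_jm-\beta_j$, for which $\langle g,P^kg\rangle=\gamma_j(k)$. Theorem 2.1(ii) with $\tau=c/2$ proves the claim for fixed $\kappa$. A diagonal argument then gives a sequence $\kappa_T\to0$.

(ii) If $\ell>r$, the innovation $v_t$ of a copy is a linear function of that copy's coordinates in $X_t$. If $\ell=r$, choose $a\ne0$ with $a^\top\Phi_r=0$; the same is then true of $a^\top v_t$. In either case some linear form is an i.i.d. $N(0,1)$ series. Apply Lemma A.3 with $\rho=0$ and $N=N_0$. ∎

**PROOF OF PROPOSITION 3.1.** The identity $\Sigma\omega_j=\mathbf e_j$ follows from (A.1). It gives $\operatorname{Var}S_{tj}\le M$ and $|\omega_j|_1\le M^{3/2}$, so (A2) holds by Gaussianity.

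Lemma A.2 and the union bound in Step 3 of the proof of Theorem 2.1, now taken over $Cq^2\le Ce^{2K}$ entries, show that the largest entry of $|\widehat\Sigma-\Sigma|$ is $O_p(\delta)$. Hence, with probability tending to one, every $\omega_j$ is feasible, and $\Delta_j=\widehat\omega_j-\omega_j$ satisfies

$$|\Sigma\Delta_j|_\infty\le2\eta,\qquad |\Delta_j|_1\le2\sqrt M\,|\Delta_j|_2.$$

Both inequalities use $|\widehat\omega_j|_1\le|\omega_j|_1$, and the second also uses the sparsity of $\omega_j$. Therefore

$$|\Delta_j|_2^2/M\le\Delta_j^\top\Sigma\Delta_j\le4\sqrt M\,\eta\,|\Delta_j|_2.$$

So $|\Delta_j|_2$ and $\|\widehat S_{tj}-S_{tj}\|_2$ are at most $C\eta$. Gaussian moment bounds then give the required $L^2$ and $L^6$ bounds for both weights.

By the Markov property, the mutual information between the first and last thirds of $Z$ is at most that between two states at least $T/4$ apart. These states are jointly Gaussian, with at most $rq$ canonical correlations, each at most $M\lambda^{T/4}$. Their mutual information is $O(q\lambda^{T/2})=o(1)$. Pinsker's inequality completes the verification of (A5). ∎

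## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proc. 19th ACM Symposium on Theory of Computing*, 132–140.

Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. *J. Comput. System Sci.* 71, 250–265.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. B* 80, 551–577.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40, 2667–2696.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

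Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* 106, 544–557.

Gao, J. Model selection in nonparametric and semiparametric time series regression. Talk, The University of Western Australia.

Gao, J. and Tong, H. (2004). Semiparametric non-linear time series model selection. *J. Roy. Statist. Soc. B* 66, 321–336.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 1029–1054.

Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84, 986–995.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kanade, V. and Mossel, E. (2015). MCMC learning. *Proc. 28th Conference on Learning Theory*. arXiv:1307.3617.

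Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 69–72.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.* 106, 1099–1112.
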